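\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hsp}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Testing Normality of Log-Concave Data:\\ a Dimension-Free Moment Theorem\\ and the Power of Kernel Methods}
\author{Claude}
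\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study normality testing in a Hilbert space against alternatives whose Wasserstein distance to the fitted Gaussian is at least $\eps$ times the total standard deviation. Without a shape constraint, every test needs a sample size exponential in the dimension $d$. We prove that a polynomial sample size suffices against all log-concave alternatives, and that the kernel test of Kellner and Celisse achieves it. For fixed $\eps$, this test needs $d^{O(1/\eps^2)}$ observations whatever the covariance, where $d$ counts only the principal components that carry most of the variance. For well-conditioned covariances it needs $d^{\Theta(1/\eps)}$ observations. If the log-density also has a bounded Hessian, it needs $d^{O(\eps^{-2/3})}$, and no test can improve this exponent by more than a logarithmic factor in $1/\eps$.

These results rest on a dimension-free moment theorem. A log-concave distribution on $\R^d$ whose moments up to order $k$ are those of the standard Gaussian lies within Wasserstein distance $C\sqrt d/k$ of it, and this order is optimal.
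\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian models are a default choice for curves, images and other observations with many coordinates, so one would like to be able to check them. Kellner and Celisse \cite{KC} proposed to do this in a Hilbert space by computing the Maximum Mean Discrepancy (MMD, \cite{Gretton}) between the sample and the fitted Gaussian. They bounded the Type-II error in terms of the population MMD $\Delta$, and their simulations suggested that the power depends only mildly on the dimension. The bound does not explain this observation, because $\Delta$ itself depends on the dimension. What is missing is a lower bound on $\Delta$ for distributions that are far from Gaussian in a sense that does not refer to the kernel.

General results on this question are discouraging. Classical theory concerns a fixed dimension \cite{EH}. Gaussian-kernel tests are minimax over Sobolev balls, but with a sample size exponential in the dimension \cite{LY}. Their power decreases with the dimension \cite{Ramdas}, and with polynomially many observations they see only moments of bounded order \cite{YZ}. No power of the Gaussian MMD controls the Wasserstein distance uniformly, even for distributions on a ball \cite{VG,Pegoraro}. Several normality tests have been designed for high dimensions \cite{CX,BL}, and consistency is known against particular families such as finite mixtures and elliptical or leptokurtic distributions \cite{BL}. A standard Gaussian can also be distinguished from its convex truncations with linearly many observations \cite{DNS}, but this uses the fact that truncation changes the first two moments.

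The main contribution of this paper is a polynomial guarantee against all log-concave alternatives, with unknown mean and covariance. This nonparametric class contains the Gaussians and the uniform distribution on every convex body. We show that its members cannot be far from Gaussian in Wasserstein distance unless $\Delta$ is at least an inverse polynomial in the dimension. We know of no earlier polynomial guarantee for this problem, for any test. We also show that a shape constraint is necessary, and we prove lower bounds on the degree of the polynomial.

The key step is a statement about moments. If $P$ is log-concave on $\R^d$ and has the same moments as the standard Gaussian $\gamma_d$ up to order $k\ge2$, then
\begin{equation}\label{eq.intro}
W_2(P,\gamma_d)\le \frac{C\sqrt d}{k},
\end{equation}
where $C$ is an absolute constant. The trivial bound is $\sqrt{2d}$. Thus the number of moments needed for a given relative accuracy does not depend on $d$. Quantitative moment theorems are known on the line (see \cite{KV}) and for low-dimensional projections of log-concave distributions \cite{KKM}. Matching moments is also known to speed up the central limit theorem \cite{Fathi} and the convergence under heavy Gaussian smoothing \cite{CNW}. These results do not give \eqref{eq.intro}, which concerns the full, unsmoothed distribution. The related problem of polynomial approximation under log-concave measures is studied in \cite{BK}.

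Our proof follows the Fisher information along the Ornstein--Uhlenbeck flow and shows that its rate of decay can grow by at most a constant factor. The use of such a rate goes back to Agmon and Nirenberg \cite{AN}. For log-concave measures, the monotonicity theorem of Klartag and Putterman \cite{KP} bounds the rate by a quantity that grows exponentially in time. We also borrow a third-moment estimate from stochastic localization \cite{Eldan13,Chen,KL}, in a form close to that of Guan \cite{Guan}. The new step uses this estimate to absorb the cubic term in the evolution of the rate. No bound on the isoperimetric, thin-shell or slicing constants is needed.

Section~\ref{sec.framework} describes the testing problem. Section~\ref{sec.mmd} states the moment theorem and the resulting lower bound on the MMD. The test is given in Section~\ref{sec.test}, and its sample size is analysed in Section~\ref{sec.perf}. Classical tools and proofs are gathered in the appendices.

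\section{Framework}\label{sec.framework}

Let $\hsp$ be a real separable Hilbert space with norm $|\cdot|$. We observe independent variables $Y_1,\dots,Y_n\in\hsp$ with common distribution $P$, which has a finite second moment. Its mean is $m$, and its covariance $\Sigma\neq0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The null hypothesis is $\mathbf H_0: P=\cN(m,\Sigma)$, with $m$ and $\Sigma$ unknown.

We write $\|\cdot\|$ for the Hilbert--Schmidt norm of an operator or a tensor, and $\varphi$ for the density of $\gamma_d=\cN(0,\Id)$ on $\R^d$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_k$ depends only on $k$.

\begin{definition}[Log-concave distribution]
A distribution on $\R^d$ is log-concave if it has a density $e^{-V}$ on some affine subspace, where $V$ is convex with values in $(-\infty,+\infty]$. A distribution on $\hsp$ is log-concave if all its finite-dimensional projections are.
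\end{definition}

The Wasserstein distance $W_2(P,Q)$ is the infimum of $(\E|Y-Z|^2)^{1/2}$ over all couplings of $Y\sim P$ and $Z\sim Q$. We also denote it by $W_2(Y,Z)$. Departure from normality is measured by
\[
\delta(P)=\frac{W_2\big(P,\cN(m,\Sigma)\big)}{\sqrt{\Tr\Sigma}}\in[0,\sqrt2].
\]
Thus $\delta(P)\le\eps$ means that the data can be made exactly Gaussian by a perturbation whose energy is at most a fraction $\eps^2$ of the total variance.

\begin{definition}[Classes of alternatives]
Let $d\ge1$ and $0<\eps\le1$. Among the log-concave distributions with $\delta(P)\ge\eps$, we denote by
\begin{itemize}
\item $\cP_2(d,\eps)$ those on $\hsp$ such that $\sum_{j>d}\lambda_j\le\eps^2\Tr\Sigma/100$;
\item $\cP_1(d,\eps)$ those on $\hsp=\R^d$ such that $\lambda_1\le2\lambda_d$;
\item $\cP_{2/3}(d,\eps)$ the members of $\cP_1(d,\eps)$ with a density $e^{-V}$ such that $V\in C^2(\R^d)$ and $\nabla^2V\preceq2\Sigma^{-1}$.
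\end{itemize}
\end{definition}

The index of each class is the power of $1/\eps$ that will appear in the exponent of the sample size. When $\hsp=\R^d$, the class $\cP_2(d,\eps)$ contains every log-concave $P$ with $\delta(P)\ge\eps$.

\section{The Maximum Mean Discrepancy and the moment problem}\label{sec.mmd}

\subsection{The MMD as a comparison of moments}

The MMD associated with the Gaussian kernel of parameter $\sigma>0$ is defined by
\[
\Delta_\sigma(P,Q)^2=\iint e^{-\sigma|x-y|^2}\,d(P-Q)(x)\,d(P-Q)(y).
\]
We fix $\theta\in(0,1]$ and consider
\[
\Delta(P)=\Delta_\sigma\big(P,\cN(m,\Sigma)\big),\qquad \sigma=\theta/\Tr\Sigma .
\]
Like $\delta(P)$, it is unchanged by translations and dilations of the data.

Put $z_P=\int e^{-\sigma|y|^2}dP(y)$, and let $\tilde P$ be the distribution with density $e^{-\sigma|y|^2}/z_P$ with respect to $P$. Expanding $e^{2\sigma\langle x,y\rangle}$ gives, by dominated convergence,
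\begin{equation}\label{eq.expand}
\Delta_\sigma(P,Q)^2=\sum_{j\ge0}\frac{(2\sigma)^j}{j!}\Big\|z_P\int y^{\otimes j}\,d\tilde P-z_Q\int y^{\otimes j}\,d\tilde Q\Big\|^2 .
\end{equation}
The map $P\mapsto\tilde P$ preserves both log-concavity and normality. A small MMD therefore produces a log-concave distribution whose first moments are nearly Gaussian.

\subsection{A dimension-free moment theorem}

\begin{theorem}[Moment theorem]\label{th.moment}
Let $X$ be a log-concave random vector in $\R^d$, let $Z\sim\gamma_d$, and let $k\ge2$ be an integer. Assume that
\begin{equation}\label{eq.match}
\big\|\E X^{\otimes j}-\E Z^{\otimes j}\big\|\le(kd)^{-k},\qquad j=1,\dots,k .
\end{equation}
Then the following bounds hold.
\begin{enumerate}
\item[(i)] $W_2(X,Z)\le C\sqrt d/k$.
\item[(ii)] $W_2(\Lambda^{1/2}X,\Lambda^{1/2}Z)\le C\sqrt{\Tr\Lambda/k}$ for every diagonal matrix $\Lambda\succeq0$.
\item[(iii)] If $X$ has a density $e^{-V}$ with $V\in C^2(\R^d)$ and $\nabla^2V\preceq2\,\Id$, then $W_2(X,Z)\le C\sqrt d/k^{3/2}$.
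\end{enumerate}
\end{theorem}

Part (ii) extends to Hilbert spaces by standardizing more and more principal components. If a log-concave $P$ on $\hsp$ has the moments of $\cN(m,\Sigma)$ up to order $k$, then $\delta(P)\le C/\sqrt k$.

The theorem fails without log-concavity. By Tchakaloff's theorem \cite{BT}, some distribution with at most $\binom{d+k}{k}$ atoms has the moments of $\gamma_d$ up to order $k$. For fixed $k$, its distance to $\gamma_d$ is at least $(1-o(1))\sqrt d$ by Lemma~\ref{lem.atoms}. Within the log-concave class, the next result shows that (i) is optimal.

\begin{proposition}[Sharpness]\label{prop.sharp}
For all $k\ge2$ and $d\ge Ck$, there is a log-concave $P$ on $\R^d$ that has exactly the moments of $\gamma_d$ up to order $k$ and satisfies $W_2(P,\gamma_d)\ge c\sqrt d/k$.
\end{proposition}

To describe the mechanism behind Theorem~\ref{th.moment}, take $X$ and $Z$ independent. For $t>0$, let $p_t$ be the density of $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, and set
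\[
u=\nabla\log\frac{p_t}{\varphi},\qquad I(t)=\E|u(X_t)|^2,\qquad J(t)=\E\|\nabla u(X_t)\|^2,\qquad N(t)=\frac{J(t)}{I(t)} .
\]
The relative Fisher information $I(t)$ is positive unless $X\sim\gamma_d$.

\begin{proposition}[The decay rate is almost monotone]\label{prop.freq}
Let $X$ be log-concave in $\R^d$ and not standard Gaussian. Then $I'=-2(1+N)I$, and
\[
N(t)\le18\max\{N(t_0),400\}\qquad\text{for all }t\ge t_0>0 .
\]
\end{proposition}

Matching $k$ moments forces $I$ to decay at a rate of order at least $k$ at large times. How large these times must be depends on $d$. Proposition~\ref{prop.freq} carries the fast decay back to all earlier times with no dependence on $d$, and the distance to $\gamma_d$ is then bounded by the length of the flow. Proposition~\ref{prop.freq}, Theorem~\ref{th.moment} and Proposition~\ref{prop.sharp} are proved in Appendices~\ref{app.freq}, \ref{app.moment} and~\ref{app.sharp}.

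\subsection{A lower bound for the MMD}

Combining \eqref{eq.expand} with Theorem~\ref{th.moment} gives the following bound, proved in Appendix~\ref{app.mmd}.

\begin{theorem}\label{th.mmd}
Let $a\in\{2,1,2/3\}$ and $\theta\le c\eps^2$. Every $P\in\cP_a(d,\eps)$ satisfies
\[
\Delta(P)\ge(\theta/d)^{C\eps^{-a}} .
\]
\end{theorem}

\section{Kernel normality test}\label{sec.test}

\subsection{Test statistic}

Let $P_n$ be the empirical distribution, with mean $\hat m$ and covariance $\hat\Sigma$. We use the statistic of \cite{KC} with a bandwidth scaled to the data:
\begin{equation}\label{eq.stat}
\hat\Delta=\Delta_{\hat\sigma}\big(P_n,\cN(\hat m,\hat\Sigma)\big),\qquad\hat\sigma=\theta/\Tr\hat\Sigma .
\end{equation}
We set $\hat\Delta=0$ if $\hat\Sigma=0$. The closed forms in \cite[Section~4.1]{KC} express $\hat\Delta$ through the Gram matrix of the sample, so it is computable in polynomial time.

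\begin{proposition}\label{prop.conc}
There is an absolute constant $C_0$ such that, for every log-concave $P$ on $\hsp$, every $\theta\in(0,1]$ and every $n$,
\[
\E\big(\hat\Delta-\Delta(P)\big)^2\le C_0/n .
\]
\end{proposition}

The proof is in Appendix~\ref{app.conc}.

\subsection{Critical value}

Gaussian distributions are log-concave and have $\Delta(P)=0$. By Markov's inequality, the critical value $C_0/\alpha$ for $n\hat\Delta^2$ gives a Type-I error of at most $\alpha$ for all $n$, $m$ and $\Sigma$. This yields Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{Kernel normality test with a scaled bandwidth}\label{algo}
\textbf{Input:} $Y_1,\dots,Y_n\in\hsp$, a parameter $\theta\in(0,1]$ and a level $\alpha\in(0,1)$.
\begin{enumerate}
\item Form the Gram matrix and compute $\hat\sigma=\theta/\Tr\hat\Sigma$.
\item Evaluate $\hat\Delta$ from \eqref{eq.stat}.
\end{enumerate}
\textbf{Output:} reject $\mathbf H_0$ if and only if $n\hat\Delta^2>C_0/\alpha$.
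\end{algorithm}

\section{Test performances}\label{sec.perf}

\subsection{An upper bound for the Type-II error}

\begin{theorem}[Polynomial sample size]\label{th.power}
Let $a\in\{2,1,2/3\}$ and $\theta\le c\eps^2$. If
\[
n\ge\frac1\alpha\Big(\frac d\theta\Big)^{C\eps^{-a}},
\]
then Algorithm~\ref{algo} has Type-II error at most $\alpha$ against every $P\in\cP_a(d,\eps)$.
\end{theorem}

\begin{proof}
Write $\Delta=\Delta(P)$. For $C$ large enough, Theorem~\ref{th.mmd} gives $n\Delta^2\ge4C_0/\alpha$. Acceptance then implies $\hat\Delta\le\Delta/2$. By Proposition~\ref{prop.conc}, this has probability at most $4C_0/(n\Delta^2)\le\alpha$.
\end{proof}

The test does not use $d$ or $a$. The choice $\theta=1/\log n$ also removes the dependence on $\eps$. For fixed $\eps$ and $\alpha$ and large $d$, this single test needs $d^{O(\eps^{-a})}$ observations on each of the three classes.

The power bound remains true for any smaller critical value. This includes the exact parametric bootstrap quantile, which is at most $C_0/\alpha$ by Proposition~\ref{prop.conc} applied to $\cN(\hat m,\hat\Sigma)$.

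\subsection{Lower bounds on the sample size}

Let $\hsp=\R^d$ with $d\to\infty$, and keep $\alpha$ and $\eps$ fixed. We say that a sequence of tests is \emph{powerless} against a class if the infimum of its rejection probability over that class is at most $\alpha+o(1)$.

\begin{theorem}\label{th.lower}
Let $0<\eps\le c$.
\begin{enumerate}
\item[(i)] If $n\le e^{d/20}$, every test of level $\alpha$ is powerless against the class of all distributions with $\delta(P)\ge1/2$.
\item[(ii)] If $n\le d^{\,c(\eps\log(1/\eps))^{-2/3}}$, every test of level $\alpha$ is powerless against $\cP_{2/3}(d,\eps)$.
\item[(iii)] If $n\le d^{\,c/\eps}$, Algorithm~\ref{algo} is powerless against $\cP_1(d,\eps)$, for any choice of $\theta\in(0,1]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.lower}. Parts (i) and (ii) hold even for the simple null hypothesis $P=\gamma_d$.

By (i), log-concavity reduces the sample size from exponential to polynomial. By (ii), the degree of the polynomial must grow as $\eps$ decreases, whatever the test and its computational cost. On $\cP_{2/3}$, the degree achieved by the kernel test is optimal up to a factor of order $\log^{2/3}(1/\eps)$. By (iii), the degree that Algorithm~\ref{algo} needs on $\cP_1$ is exactly of order $1/\eps$.

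\section{Conclusion}

For log-concave data, a departure from normality of a given relative size is always visible in moments whose order does not depend on the dimension. The Gaussian kernel compares these moments after a damping that preserves log-concavity. As a result, the kernel normality test needs only polynomially many observations, with a nearly optimal degree on the smooth class.

Three limitations should be noted. First, the constants in our exponents are large, so the results describe growth rates rather than practical sample sizes. Second, we have not determined the best degree over all tests without smoothness. It lies between $\eps^{-2/3}$, up to a logarithm, and $\eps^{-1}$ on $\cP_1$ or $\eps^{-2}$ on $\cP_2$. Third, log-concavity is assumed in $\hsp$ itself. Well-separated mixtures and data mapped by a nonlinear feature map are in general not covered.

\appendix

\section{Classical tools}

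Log-concavity is preserved by products, affine images, weak limits and multiplication by a log-concave function. We also use the following facts, where $\KL$ denotes relative entropy.

\begin{enumerate}
\item[(F1)] If $Y$ is log-concave, then $\E|Y|^p\le(Cp)^p(\E|Y|^2)^{p/2}$ for all $p\ge1$ \cite{Borell}.

\item[(F2)] Let $P$ be log-concave on $\R^d$, let $s>0$, and let $\nu$ be proportional to $e^{\langle z,y\rangle-s|y|^2/2}\,dP(y)$. Then $\Var_\nu\psi\le s^{-1}\int|\nabla\psi|^2d\nu$ for every smooth $\psi$ \cite{BrL}.

\item[(F3)] If $\E|X|^2<\infty$, then $\KL(X_t\,|\,\gamma_d)=\int_t^\infty I$ and $W_2(X,Z)\le\int_0^\infty\sqrt I$ \cite{OV}.

\item[(F4)] Let $H_j<\infty$ be the relative entropy of the first $j$ coordinates of a random vector $U\in\R^d$ with respect to $\gamma_j$, and let $H_0=0$. The Knothe coupling of $U$ and $Z\sim\gamma_d$ satisfies $\E(U_j-Z_j)^2\le2(H_j-H_{j-1})$ for all $j$. This is Talagrand's one-dimensional inequality applied to the successive conditional distributions \cite{Talagrand}.

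\item[(F5)] $W_2(P,Q)^2\le2\int|y|^2\,d|P-Q|(y)$ \cite[Theorem~6.15]{Villani}.

\item[(F6)] If $g\in C^1(\R)$, then $M\mapsto g(M)$ is $C^1$ on symmetric matrices. At $M=\mathrm{diag}(\mu_i)$, its differential multiplies the entry $(i,j)$ by the divided difference $g[\mu_i,\mu_j]=\int_0^1g'(\mu_j+r(\mu_i-\mu_j))\,dr$ \cite[Section~V.3]{Bhatia}.
\end{enumerate}

\section{Proofs}

In Appendices~\ref{app.freq} and~\ref{app.moment} we write
\[
s=s(t)=\frac1{e^{2t}-1},\qquad\text{so that}\qquad s'=-2s(1+s),\qquad e^{-2t}=\frac s{1+s} .
\]
We put $M=\nabla u$ and $T=\nabla M$, which are symmetric tensors. Expectations of functions of $x$ are taken under $p_t$. The inner product and norm of $L^2(p_t)$, for tensor fields of any order, are $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$.

\subsection{Proof of Proposition~\ref{prop.freq}}\label{app.freq}

\paragraph{1. Pointwise bounds.}
The conditional distribution of $X$ given $X_t=x$ is proportional to
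\[
\exp\big(\sqrt{s(1+s)}\,\langle x,y\rangle-s|y|^2/2\big)\,dP(y),
\]
where $P$ is the distribution of $X$. Up to a constant, $\log(p_t/\varphi)(x)$ is the logarithm of the total mass of this measure minus $s|x|^2/2$. Let $\xi$ follow the centered conditional distribution, with expectation $\E_x$ and covariance $A$. Then
\begin{equation}\label{eq.post}
M=s(1+s)A-s\,\Id,\qquad T=\big(s(1+s)\big)^{3/2}\,\E_x\xi^{\otimes3} .
\end{equation}
By (F2), $0\preceq A\preceq s^{-1}\Id$, and therefore
\begin{equation}\label{eq.M}
-s\,\Id\preceq M\preceq\Id .
\end{equation}
The higher derivatives of $u$ are multiples of cumulants of $\xi$. By (F1) they are bounded in $x$, locally uniformly in $t>0$. Since $p_t$ has exponential tails, the differentiations and integrations by parts below are justified.

Fix $x$ and use an orthonormal eigenbasis of $A$. Let $a_i$ be the eigenvalues of $A$, and $\mu_i=s(1+s)a_i-s$ those of $M$. Given $i$, let $B$ be the symmetric matrix with entries $\E_x\xi_i\xi_j\xi_l$ when $a_j,a_l\le a_i$, and zero otherwise. The Cauchy--Schwarz inequality and (F2) give
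\[
\|B\|^4=\big(\E_x[\xi_i\langle\xi,B\xi\rangle]\big)^2\le a_i\cdot\frac4s\,\E_x|B\xi|^2\le\frac{4a_i^2}{s}\|B\|^2 .
\]
With \eqref{eq.post}, this yields
\begin{equation}\label{eq.tau}
\tau_i:=\sum_{j,l:\ \mu_j,\mu_l\le\mu_i}T_{ijl}^2\le4(1+s)(\mu_i+s)^2 .
\end{equation}

\paragraph{2. Differentiate $N$.}
Let $\cL=\dv\nabla+(u-x)\cdot\nabla$ and $D=\partial_t-u\cdot\nabla$, both acting entrywise. Since $\nabla\log p_t=u-x$, we have $\langle\cL\psi,\psi'\rangle_t=-\langle\nabla\psi,\nabla\psi'\rangle_t$.

The Fokker--Planck equation reads $\partial_tp_t=\dv(p_tu)$. It gives $\frac{d}{dt}\E\psi=\E D\psi$ and $\partial_t\log p_t=\dv u+u\cdot(u-x)$. Taking gradients, we obtain
\begin{equation}\label{eq.evol}
Du=\cL u-u,\qquad DM=\nabla\cL u+M^2-M,\qquad\nabla\cL u=\cL M+M^2-M .
\end{equation}
Consequently
\[
I'=-2J-2I,\qquad J'=-2\|\cL u\|_t^2+2\,\E\Tr M^3-2J .
\]
The first identity is the first claim of the proposition. Set $w=\cL u+Nu$. Then $\|w\|_t^2=\|\cL u\|_t^2-N^2I$, and so
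\begin{equation}\label{eq.Nprime}
N'=\frac2I\big(\E\Tr M^3-\|w\|_t^2\big) .
\end{equation}
By \eqref{eq.M}, $\E\Tr M^3\le J$. Hence $N'\le2N$ at all times, which is the bound that follows from \cite{KP}.

\paragraph{3. Absorb the cubic term.}
Assume that $s\le1$ and $N\ge400$. We show that $N'\le12sN$. Define
\[
g(\mu)=(\mu-s)_+^2,\qquad G=g(M),\qquad R=\E\Tr(MG)\ge0 .
\]
Separating the cases $\mu\le2s$ and $\mu>2s$ shows that $\mu^3\le2s\mu^2+4\mu g(\mu)$. Hence
\begin{equation}\label{eq.cubic}
\E\Tr M^3\le2sJ+4R .
\end{equation}

By (F6), in the eigenbasis at $x$ we have $\partial_lG_{ij}=g[\mu_i,\mu_j]\,T_{ijl}$. Since $g$ is convex and nondecreasing,
\[
0\le g[\mu_i,\mu_j]\le g'(\max\{\mu_i,\mu_j,\mu_l\}) .
\]
Assign each triple $(i,j,l)$ to an index with the largest eigenvalue. By the symmetry of $T$,
\[
\langle\nabla M,\nabla G\rangle_t\le3\,\E\sum_ig'(\mu_i)\tau_i,\qquad\|\nabla G\|_t^2\le3\,\E\sum_ig'(\mu_i)^2\tau_i .
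\]
Only indices with $s<\mu_i\le1$ contribute. For these, \eqref{eq.tau} gives $\tau_i\le32\mu_i^2$. Using $\mu^2(\mu-s)_+\le\mu g(\mu)+s\mu^2$, we find
\begin{equation}\label{eq.gradG}
\langle\nabla M,\nabla G\rangle_t\le192(R+sJ),\qquad\|\nabla G\|_t^2\le384R .
\end{equation}

The adjoint of $\nabla$ in $L^2(p_t)$ is $\nabla^*v=-\dv v+(x-u)\cdot v$. Two integrations by parts give
\[
\|\nabla^*v\|_t^2=\E\sum_{i,j}\partial_iv_j\,\partial_jv_i+\E\langle(\Id-M)v,v\rangle .
\]
By mollification, this holds for bounded $C^1$ fields with bounded derivative. We apply it to each row of $G$. Since $(1-\mu)g(\mu)^2\le\mu g(\mu)$ for $\mu\le1$, we get
\begin{equation}\label{eq.divG}
\|\nabla^*G\|_t^2\le\|\nabla G\|_t^2+R\le385R .
\end{equation}

By \eqref{eq.evol}, $NM=\nabla w-\cL M+M-M^2$. Taking the inner product with $G$ and using \eqref{eq.gradG} and \eqref{eq.divG},
\begin{align*}
NR&=\langle w,\nabla^*G\rangle_t+\langle\nabla M,\nabla G\rangle_t+\langle M-M^2,G\rangle_t\\
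&\le20\sqrt R\,\|w\|_t+193R+192sJ\\
&\le50\|w\|_t^2+195R+192sJ .
\end{align*}
As $N\ge400$, this implies $R\le\|w\|_t^2/4+sJ$. By \eqref{eq.cubic}, $\E\Tr M^3\le\|w\|_t^2+6sJ$. Then \eqref{eq.Nprime} gives $N'\le12sN$.

\paragraph{4. Integrate.}
We have shown that $N'\le2\min\{1,6s\}N$ whenever $N\ge400$. Moreover
\[
\int_0^\infty2\min\{1,6s(t)\}\,dt=\int_0^\infty\frac{\min\{1,6s\}}{s(1+s)}\,ds=6\log\frac76+\log7<\log18 .
\]
If $N(t)>400$, integrate $(\log N)'$ from the last time in $[t_0,t]$ at which $N\le400$, or from $t_0$ if there is no such time. This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{th.moment}}\label{app.moment}

By \eqref{eq.match}, every coordinate of $X$ has second moment at most $2$. For bounded $k$, the three claims follow from the independent coupling. We may therefore assume that $k$ exceeds a large absolute const. We also assume that $X$ is not standard Gaussian. Put $K=k/400\ge400$.

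\paragraph{1. The decay is fast until $I$ is negligible.}
We claim that
\begin{equation}\label{eq.dicho}
\text{for every }t>0,\qquad N(t)>K\quad\text{or}\quad I(t)\le K^{-3} .
\end{equation}
Suppose that this fails at $t_0$. Proposition~\ref{prop.freq} gives $1+N\le19K$ on $[t_0,\infty)$. As $I$ is decreasing, $I(t)\ge K^{-3}e^{-38Kt}$ for all $t>0$. Choose $t$ such that $s=(kd)^{-3}$. Then $e^{-2t}\ge(kd)^{-4}$, so
\begin{equation}\label{eq.Ilow}
I(t)\ge K^{-3}(kd)^{-0.19k} .
\end{equation}

We now bound $I(t)$ from above. For measurable $\psi$ with $|\psi|\le1$, let $F(y)=\E\psi(Z+y)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^jF(y)\|\le\sqrt{j!}$ for all $y$. By Taylor's formula, \eqref{eq.match} and (F1),
\begin{align*}
\big|\E F(\sqrt sX)-\E F(\sqrt sZ)\big|&\le(kd)^{-k}\sum_{j=1}^{k-1}s^{j/2}+\frac{s^{k/2}\big(\E|X|^k+\E|Z|^k\big)}{\sqrt{k!}}\\
&\le(kd)^{-k}+\big(C\sqrt{kds}\big)^k\le2(kd)^{-k/2} .
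\end{align*}
Since $\sqrt{1+s}\,X_t=Z+\sqrt sX$, taking the supremum over $\psi$ gives $\int|p_t-\varphi|\le2(kd)^{-k/2}$.

Let $\Phi=x\cdot u-\dv u$. Integration by parts gives $\int\Phi p_t=I(t)$ and $\int\Phi\varphi=0$. By \eqref{eq.M}, $u$ is $1$-Lipschitz. Also $\E u(X_t)=\E X_t$, so that $|u(x)|\le|x|+2\sqrt{2d}$ and $|\Phi(x)|\le C(|x|^2+d)$. By the Cauchy--Schwarz inequality and (F1),
\[
I(t)=\int\Phi\,(p_t-\varphi)\le Cd\Big(\int|p_t-\varphi|\Big)^{1/2}\le Cd\,(kd)^{-k/4} .
\]
For large $k$, this contradicts \eqref{eq.Ilow} whatever the value of $d$. This proves \eqref{eq.dicho}.

By \eqref{eq.dicho}, $I'\le-2KI$ as long as $I>K^{-3}$, and $I'\le-2I$ afterwards. Thus, for every $t>0$,
\begin{equation}\label{eq.tails}
\int_t^\infty\sqrt I\le\frac{\sqrt{I(t)}}K+K^{-3/2},\qquad\int_t^\infty I\le\frac{I(t)}{2K}+K^{-3} .
\end{equation}

\paragraph{2. Proof of (i).}
By \eqref{eq.M}, $M^2\preceq(1-s)M+s\,\Id$. Integration by parts gives
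\[
\E\Tr M=\E|X_t|^2-d-I\ge-d-I .
\]
Hence, when $s\ge1$,
\begin{equation}\label{eq.IJ}
I+J\le s(I+2d) .
\end{equation}
Define $t_1$ by $s(t_1)=s_1:=K/2$. If $N(t_1)>K$, then \eqref{eq.IJ} gives $2s_1I(t_1)\le s_1(I(t_1)+2d)$. So in both cases of \eqref{eq.dicho},
\begin{equation}\label{eq.It1}
I(t_1)\le2d .
\end{equation}
By \eqref{eq.IJ} again, $(I+2d)'\ge-2s(I+2d)$ on $(0,t_1]$. The ratio $(I+2d)/(1+s)$ is therefore nondecreasing there, and $I\le4d(1+s)/s_1$. It follows that
\[
\int_0^{t_1}\sqrt I\le2\sqrt{\frac d{s_1}}\int_{s_1}^\infty\frac{ds}{2s\sqrt{1+s}}\le\frac{4\sqrt d}K .
\]
Adding \eqref{eq.tails} at $t_1$ and using (F3), we obtain $W_2(X,Z)\le7\sqrt d/K$.

\paragraph{3. Proof of (ii).}
Order the coordinates so that the entries of $\Lambda$ satisfy $\Lambda_1\ge\dots\ge\Lambda_d\ge\Lambda_{d+1}:=0$. The first $j$ coordinates of $X$ form a log-concave vector that satisfies \eqref{eq.match} with $j$ in place of $d$. By (F3), \eqref{eq.tails} and \eqref{eq.It1}, the relative entropies of the marginals of $U=X_{t_1}$ satisfy $H_j\le2j/K$. (For a standard Gaussian marginal, $H_j=0$.) By (F4) and summation by parts,
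\[
W_2(\Lambda^{1/2}U,\Lambda^{1/2}Z)^2\le2\sum_{j=1}^d(\Lambda_j-\Lambda_{j+1})H_j\le\frac{4\Tr\Lambda}K .
\]
On the other hand, $\E(X_j-U_j)^2\le2(1-e^{-t_1})^2+1-e^{-2t_1}\le6/K$ for each coordinate $j$. The triangle inequality gives (ii).

\paragraph{4. Proof of (iii).}
The conditional distribution in \eqref{eq.post} now has a potential with Hessian at most $(2+s)\Id$. The Cram\'er--Rao inequality gives $A\succeq(2+s)^{-1}\Id$, so $M\succeq-\Id$ and $J\le d$. By \eqref{eq.dicho}, $I(t)\le d/K$ for all $t>0$. Letting $t\to0$ in \eqref{eq.tails} gives $W_2(X,Z)\le2\sqrt d\,K^{-3/2}$. \qed

\subsection{Proof of Proposition~\ref{prop.sharp}}\label{app.sharp}

We perturb the Gaussian on random spherical caps and then correct the moments. Random caps were used for a different lower bound by Eldan \cite{Eldan11}. We first work in dimension $\ell=Lk$, where $L$ is a large absolute integer, and write $\gamma=\gamma_\ell$.

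\paragraph{1. A random perturbation.}
Let $(v_i)$ be a rotation-invariant Poisson process on the unit sphere. Choose its intensity so that, for a unit vector $\omega$, the double cap $\{v:\langle v,\omega\rangle^2>3/4\}$ contains one point on average. With an empty maximum equal to $0$, set
\[
f(x)=\frac18\max_i\Big(\langle x,v_i\rangle^2-\frac34|x|^2\Big)_+,\qquad h(x)=\frac{e^{-f(x)}}{\E e^{-f(x)}} .
\]
We have $\E h(x)=1$. Since $\Prb(f(x)=0)\ge e^{-1}$, we also have $h\le e$.

The function $f+3|x|^2/32$ is a maximum of convex functions. The variable $f(x)$ is distributed as $\kappa|x|^2$ for a fixed random variable $\kappa\in[0,1/32]$. Hence
\[
\log\E e^{-f(x)}+|x|^2/32=\log\E e^{(1/32-\kappa)|x|^2}
\]
is convex too. It follows that $-\log h+|x|^2/8$ is convex.

If $|\langle x,y\rangle|\le|x||y|/2$, the double caps around the directions of $x$ and $y$ are disjoint, so $h(x)$ and $h(y)$ are independent. For fixed $x$, the remaining $y$ have $\gamma$-measure at most $2e^{-\ell/8}$. Using $2|\psi(x)\psi(y)|\le\psi(x)^2+\psi(y)^2$, we get, for every $\psi\in L^2(\gamma)$,
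\begin{equation}\label{eq.varh}
\E\Big(\int\psi\,(h-1)\,d\gamma\Big)^2\le Ce^{-\ell/8}\int\psi^2\,d\gamma .
\end{equation}

\paragraph{2. The perturbation is not negligible.}
For uniform $v$, the variable $\langle v,\omega\rangle^2$ has the $\mathrm{Beta}(1/2,(\ell-1)/2)$ distribution. The mean number of points with $\langle v_i,\omega\rangle^2>3/4+1/\ell$ therefore tends to $e^{-2}$ as $\ell\to\infty$. So if $|x|^2\ge\ell/2$, the events $f(x)=0$ and $f(x)\ge1/16$ both have probability at least $c$.

The variable $S=\int e^{-f}(h-1)\,d\gamma$ is at most $e$, and
\[
\E S=\int\frac{\Var e^{-f(x)}}{\E e^{-f(x)}}\,d\gamma(x)\ge c .
\]
Hence $\Prb(S\ge c_1)\ge c_1$ for an absolute constant $c_1>0$ that does not depend on $L$.

\paragraph{3. Correct the moments.}
Let $e_1,\dots,e_r$ be the orthonormal Hermite polynomials of degree at most $k$. Then $r=\binom{\ell+k}k\le(e(L+1))^k$, and hypercontractivity gives $\int e_i^4\,d\gamma\le9^k$.

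Let $\chi:\R^\ell\to[0,1]$ be smooth, equal to $1$ for $|x|\le2\sqrt\ell$ and to $0$ for $|x|\ge3\sqrt\ell$, with first and second derivatives bounded by $C$. Note that $\gamma(\chi\ne1)\le e^{-\ell/2}$. Define
\[
b_i=\int e_i(1-h)\,d\gamma,\qquad B_{ij}=\int\chi e_ie_jh\,d\gamma .
\]
For large $L$, \eqref{eq.varh} gives
\[
\E|b|^2+\E\|B-\Id\|^2\le Cr^29^ke^{-\ell/8}\le e^{-\ell/10} .
\]
By Markov's inequality, we can fix a realization for which $S\ge c_1$ and both $|b|$ and $\|B-\Id\|$ are at most $e^{-\ell/40}$.

Put $q=\sum_i(B^{-1}b)_ie_i$, so that $\|q\|_{L^2(\gamma)}\le2e^{-\ell/40}$. By construction, the measure $P_0=h(1+\chi q)\gamma$ has the same moments as $\gamma$ up to order $k$, including the total mass.

Mehler's formula with parameter $1/L$ gives, for $|x|\le3\sqrt\ell$,
\[
\sum_{i=1}^re_i(x)^2\le L^k(1-L^{-2})^{-\ell/2}e^{|x|^2/(L+1)}\le(e^{10}L)^k .
\]
A unit directional derivative multiplies the $L^2(\gamma)$ norm of a polynomial of degree at most $k$ by at most $\sqrt k$. So $\chi q$ and its first two directional derivatives are bounded by $Ck(e^{10}L)^{k/2}e^{-Lk/40}$. This tends to $0$ as $L\to\infty$, uniformly in $k$. For large $L$, the measure $P_0$ is thus a log-concave probability distribution, and $\int e^{-f}\,d(P_0-\gamma)\ge c_1/2$.

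\paragraph{4. Conclude.}
Since $|e^{-f(x)}-e^{-f(y)}|\le(|x|+|y|)|x-y|$, the last inequality gives $W_2(P_0,\gamma)\ge c/\sqrt\ell$. For $d\ge\ell$, let $P$ be the product of $\lfloor d/\ell\rfloor$ copies of $P_0$ and a standard Gaussian on the remaining coordinates. Then
\[
W_2(P,\gamma_d)^2\ge\lfloor d/\ell\rfloor\,W_2(P_0,\gamma)^2\ge cd/k^2 ,
\]
which proves the proposition. \qed

\subsection{Proof of Theorem~\ref{th.mmd}}\label{app.mmd}

Normalize so that $m=0$ and $\Tr\Sigma=1$, whence $\sigma=\theta$. Let $Q=\cN(0,\Sigma)$ and $k=\lceil C_1\eps^{-a}\rceil$, where $C_1$ is a large absolute constant. Assume that $\Delta=\Delta(P)\le(\theta/d)^{C_2k}$, where $C_2$ is chosen large after $C_1$. We show that $\delta(P)<\eps$, which is a contradiction.

\paragraph{1. Compare the damped moments.}
The term $j=0$ of \eqref{eq.expand} gives $|z_P-z_Q|\le\Delta$, and Jensen's inequality gives $z_P,z_Q\ge e^{-\theta}\ge e^{-1}$. The other terms, together with (F1), give for $1\le j\le k$
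\begin{equation}\label{eq.damped}
\Big\|\int y^{\otimes j}\,d(\tilde P-\tilde Q)\Big\|\le e\Delta\Big(\frac{\sqrt{j!}}{(2\theta)^{j/2}}+\int|y|^j\,d\tilde Q\Big)\le\Big(\frac{Ck}\theta\Big)^k\Delta .
\end{equation}
The distribution $\tilde Q$ is centered Gaussian. Its covariance has the eigenvectors of $\Sigma$ and the eigenvalues $\tilde\lambda_j=\lambda_j/(1+2\theta\lambda_j)\in[\lambda_j/3,\lambda_j]$.

\paragraph{2. Apply the moment theorem.}
Let $d'$ be the number of indices $j\le d$ with $\lambda_j\ge\eps^2/(100d)$. Then $\sum_{j>d'}\lambda_j\le\eps^2/50$. Let $\Pi$ be the projection on the first $d'$ eigenvectors.

Draw a vector from $\tilde P$, keep its first $d'$ coordinates, and divide the $j$-th one by $\tilde\lambda_j^{1/2}$. The result $X$ is log-concave. This linear map sends $\tilde Q$ to $\gamma_{d'}$ and has operator norm at most $\sqrt{300d}/\eps$. By \eqref{eq.damped}, the left side of \eqref{eq.match} is at most $\big(Ck\sqrt d/(\eps\theta)\big)^k\Delta$. Both $k$ and $1/\eps$ are at most $C/\theta$, and $d/\theta\ge2$. Hence \eqref{eq.match} holds in dimension $d'$ if $C_2$ is large enough.

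We claim that
\begin{equation}\label{eq.Wtilde}
W_2(\Pi\tilde P,\Pi\tilde Q)\le Ck^{-1/a},
\end{equation}
with $C$ independent of $C_1$. For $a=2$, this is Theorem~\ref{th.moment}(ii). In the other two cases $d'=d$ and $\tilde\lambda_1\le2/d$, so the left side is at most $\sqrt{2/d}\,W_2(X,Z)$. For $a=1$ we use Theorem~\ref{th.moment}(i). For $a=2/3$, the potential of $\tilde P$ has Hessian at most $2(\Sigma^{-1}+2\theta\,\Id)$. That of $X$ then has Hessian at most $2\,\Id$, and we use Theorem~\ref{th.moment}(iii).

\paragraph{3. Remove the damping.}
We have $|1-e^{-\theta|y|^2}/z_P|\le e\theta(1+|y|^2)$. By (F5) and (F1), $W_2(P,\tilde P)\le C\sqrt\theta$, and the same holds for $Q$. With \eqref{eq.Wtilde}, the triangle inequality gives
\[
\delta(P)=W_2(P,Q)\le\frac{2\eps}{\sqrt{50}}+C\sqrt\theta+Ck^{-1/a} .
\]
This is less than $\eps$ if $\theta\le c\eps^2$ and $C_1$ is large. \qed

\subsection{Proof of Proposition~\ref{prop.conc}}\label{app.conc}

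Normalize so that $m=0$ and $\Tr\Sigma=1$. Put $S_n=n^{-1}\sum_iY_i\otimes Y_i$ and
\[
\eta=\Delta_\theta(P_n,P)+|\hat m|+\|S_n-\Sigma\|+|\Tr S_n-1| .
\]
Each term is the norm of an average of centered independent variables in a Hilbert space. By (F1), $\E\eta^2\le C/n$. It remains to show that $|\hat\Delta-\Delta(P)|\le C\eta$. Every MMD here is at most $2$, so we may assume that $\eta\le1/4$. Then $\|\hat\Sigma-\Sigma\|\le\eta$ and $|\Tr\hat\Sigma-1|\le\eta$.

The feature map of the kernel with parameter $\theta$ is $\sqrt{2\theta}$-Lipschitz, so $\Delta_\theta\le\sqrt2\,W_2$. Replacing $\hat\sigma$ by $\theta$ amounts to dilating both distributions in \eqref{eq.stat} by a factor $1+O(\eta)$. Both have second moment $\Tr S_n\le2$, so this changes $\hat\Delta$ by at most $C\eta$. Replacing $P_n$ by $P$, and $\hat m$ by $0$, also costs at most $C\eta$.

Finally, in finite dimension, $\Delta_\theta^2$ is the mean squared difference of the characteristic functions at $\sqrt{2\theta}\,Z$, with $Z$ standard Gaussian. Therefore
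\begin{align*}
\Delta_\theta\big(\cN(0,\hat\Sigma),\cN(0,\Sigma)\big)^2&\le\theta^2\,\E_Z\langle Z,(\hat\Sigma-\Sigma)Z\rangle^2\\
&=\theta^2\big((\Tr\hat\Sigma-\Tr\Sigma)^2+2\|\hat\Sigma-\Sigma\|^2\big) .
\end{align*}
The resulting inequality extends to $\hsp$ by projection and dominated convergence. Its right side is at most $3\eta^2$. \qed

\subsection{Proof of Theorem~\ref{th.lower}}\label{app.lower}

For (i) and (ii), it is enough to construct a random distribution $P$ with two properties. It must belong to the class with probability tending to $1$, and the mixture $\E P^{\otimes n}$ must be at total variation distance $o(1)$ from $\gamma_d^{\otimes n}$.

\paragraph{Proof of (i).}
Let $P$ be uniform on $r=\lceil e^{d/8}\rceil$ independent standard Gaussian points. Conditionally on no point being drawn twice, the sample has distribution $\gamma_d^{\otimes n}$. The total variation distance is thus at most $n^2/r\to0$.

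Moreover, $|m|$ and $\|\Sigma-\Id\|$ tend to $0$ in probability, and so does $W_2(\cN(m,\Sigma),\gamma_d)$. By Lemma~\ref{lem.atoms}, $W_2(P,\gamma_d)^2\ge d/2$ for large $d$. Hence $\delta(P)\ge1/2$ with probability tending to $1$.

\paragraph{Proof of (ii).}
We use a spherical $k$-spin model at high temperature. Convexity of such models in this regime is a familiar fact, see \cite{GJ}.

Fix an even $k\ge8$, and put $b=c_2/(k\sqrt{\log k})$ with $c_2$ a small absolute constant. Let $H(x)=\langle W,x^{\otimes k}\rangle$, where the tensor $W$ has independent standard Gaussian entries. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The Gaussian field
\[
F(x)=b\sqrt d\;\chi\big(|x|/\sqrt d\big)\,H\big(x/|x|\big)
\]
has a covariance $\Gamma$ with $0\le\Gamma(x,y)\le b^2d\,\rho^k$, where $\rho$ is the cosine of the angle between $x$ and $y$. Define
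\[
f(x)=F(x)-\tfrac12\Gamma(x,x),\qquad z=\int e^f\,d\gamma_d,\qquad P=z^{-1}e^f\gamma_d .
\]
For fixed $x$ and $y\sim\gamma_d$, the even moments of $\sqrt d\,\rho$ are at most those of $\cN(0,1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.zeta}
\zeta:=\E e^{b^2d\rho^k}-1\le b^2d\;\E\big[\rho^ke^{b^2d\rho^2}\big]\le C_kd^{1-k/2} .
\end{equation}

\emph{Derivatives.} For an orthonormal pair $(\omega,v)$, the variables $H(\omega)$, $\partial_vH(\omega)$ and $\partial_v^2H(\omega)$ have variances $1$, $k$ and $2k(k-1)$. As maps from $(\omega,v)$ to $L^2$ they are $Ck^3$-Lipschitz, so their covering numbers at scale $\eta$ are at most $(Ck^3/\eta)^{2d}$. By Dudley's bound and Gaussian concentration, with probability tending to $1$,
\[
\sup_{\omega\perp v}|\partial_v^jH(\omega)|\le Ck^{j/2}\sqrt{d\log k},\qquad j=0,1,2 .
\]
Let $\omega=x/|x|$, let $\Pi$ be the projection on $\omega^\perp$, and put $g=\Pi\nabla H(\omega)$. The function $H(x/|x|)$ has gradient $g/|x|$ and Hessian
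\[
|x|^{-2}\big(\Pi\nabla^2H(\omega)\Pi-kH(\omega)\Pi-\omega\otimes g-g\otimes\omega\big) .
\]
Since $f$ vanishes for $|x|\le\sqrt d/4$, on the same event
\begin{equation}\label{eq.derf}
\sup|\nabla f|\le Cb\sqrt{kd\log k},\qquad\sup\|\nabla^2f\|_{\mathrm{op}}\le Cbk\sqrt{\log k}\le\tfrac12 .
\end{equation}

\emph{Mean and covariance.} For $\psi\in L^2(\gamma_d)$, the variable $\int\psi e^f\,d\gamma_d$ has mean $\int\psi\,d\gamma_d$ and variance
\[
\iint\psi(x)\psi(y)\big(e^{\Gamma(x,y)}-1\big)\,d\gamma_d(x)\,d\gamma_d(y)\le\zeta\int\psi^2\,d\gamma_d .
\]
Apply this to $1$, $x_i$ and $x_ix_j$, and note that $d^2\zeta\to0$. In probability, $z\to1$, $|m|\to0$ and $\|\Sigma-\Id\|\to0$. Together with \eqref{eq.derf}, this shows that, with probability tending to $1$, $P$ is log-concave, $\lambda_1\le2\lambda_d$ and $\nabla^2V\preceq2\Sigma^{-1}$.

\emph{Separation.} Since $\KL(P\,|\,\gamma_d)\ge0$, we have $\int f\,dP\ge\log z$. The variable $\int F\,d\gamma_d$ is centered with variance at most $\zeta$, and $\int\Gamma(x,x)\,d\gamma_d=(1-o(1))b^2d$. So $\int f\,d(P-\gamma_d)\ge b^2d/3$ with probability tending to $1$. Dividing by the Lipschitz bound in \eqref{eq.derf} gives
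\[
W_2(P,\gamma_d)\ge\frac{c\sqrt d}{k^{3/2}\log k} .
\]
As $W_2(\cN(m,\Sigma),\gamma_d)\to0$ in probability, we get $\delta(P)\ge c_3/(k^{3/2}\log k)$ with probability tending to $1$, for an absolute constant $c_3>0$.

\emph{Indistinguishability.} The density of $\E P^{\otimes n}$ with respect to $\gamma_d^{\otimes n}$ is $\E\big[z^{-n}e^{\sum_if(x_i)}\big]$. The Cameron--Martin formula shows that it equals
\[
e^{\sum_{i<j}\Gamma(x_i,x_j)}\;\E\Big[\Big(\int e^{f(y)+\sum_i\Gamma(x_i,y)}\,d\gamma_d(y)\Big)^{-n}\Big] .
\]
Since $\Gamma\ge0$ and $\E e^{f(y)}=1$, Jensen's inequality bounds this from below by
\[
\Big(\int e^{\sum_i\Gamma(x_i,y)}\,d\gamma_d(y)\Big)^{-n} .
\]
Take logarithms, average over $x_1,\dots,x_n$, and apply Jensen's inequality again. This gives
\[
\KL\big(\gamma_d^{\otimes n}\,\big|\,\E P^{\otimes n}\big)\le n^2\log(1+\zeta)\le n^2\zeta .
\]
By \eqref{eq.zeta}, this tends to $0$ if $n\le d^{k/8}$, and Pinsker's inequality controls the total variation distance.

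It remains to take for $k$ the largest even integer with $c_3/(k^{3/2}\log k)\ge\eps$. For small $\eps$, we have $k\ge8$ and $k\ge c(\eps\log(1/\eps))^{-2/3}$.

\paragraph{Proof of (iii).}
Take the product distribution $P$ of Appendix~\ref{app.sharp}, with $k$ the largest even integer not exceeding $c/\eps$. Then $\Sigma=\Id$, $P\in\cP_1(d,\eps)$ and $\sigma\le1/d$.

Expand $\Delta(P)^2$ into the integrals of the kernel against $P\otimes P$, $P\otimes\gamma_d$ and $\gamma_d\otimes\gamma_d$. Each integral is a product over the blocks, with at most $d$ factors in $[0,1]$. On one block, the Taylor expansion of the kernel in $\sigma$ up to order $k/2$ is a polynomial of degree $k$. Corresponding factors therefore differ by at most $C_k\sigma^{k/2+1}$, and $\Delta(P)^2\le C_kd^{-k/2}$.

If $n\le d^{k/4}$, then $\sqrt n\,\Delta(P)\to0$. By Proposition~\ref{prop.conc}, the rejection probability is then at most
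\[
C_0\big(\sqrt{C_0/\alpha}-\sqrt n\,\Delta(P)\big)^{-2}=\alpha+o(1) .
\]
This proves the theorem. \qed

\subsection{Auxiliary result}

\begin{lemma}\label{lem.atoms}
If $P$ is supported on at most $r$ points of $\R^d$, then $W_2(P,\gamma_d)^2\ge d-2\log r$.
\end{lemma}

\begin{proof}
Consider any coupling of $Y\sim P$ and $Z\sim\gamma_d$. For an atom $y$ of mass $\pi_y$, put $v_y=\E[Z\mid Y=y]$. Jensen's inequality gives
\[
e^{|v_y|^2}\le\E\big[e^{\langle v_y,Z\rangle}\mid Y=y\big]\le\pi_y^{-1}e^{|v_y|^2/2} .
\]
Hence $\E|v_Y|^2\le2\sum_y\pi_y\log(1/\pi_y)\le2\log r$. The claim follows from $\E|Z-Y|^2\ge\E|Z-v_Y|^2=d-\E|v_Y|^2$.
\end{proof}

\end{document}
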